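# Keeping Up with Every Trajectory: The Optimal Error of Online Private Markov Chain Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private trajectory that is released online and obeys the transitions of a Markov chain can move no faster than the sensitive trajectory it follows. If the user never wastes a step, then no step lost to privacy can be recovered. We ask how closely *every* trajectory can nevertheless be followed, under the negative log-probability distance and the adjacency relation of Benvenuti and Hale. Consider $n$ transitions, each of probability at least $e^{-\omega}$, and let $b$ be the largest number of entries in which adjacent trajectories can differ. We give an $\epsilon$-differentially private mechanism whose largest error is at most $(2+o(1))\,\omega b\log(n)/\epsilon$ with high probability. The bound holds for every $\epsilon>0$ and does not depend on the number of states, the diameter, or the mixing time. It requires a cycle of bounded weight through the initial state. Without one, a variant still has error $O(\log n)$. We prove a matching lower bound, including the constant $2$. Finally, we show that mechanisms without hidden memory, including the earlier online mechanisms for this problem, have worst-case error $\Omega(\sqrt n)$.

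## 1 Introduction

Routes through a city and sequences of visited web pages are commonly modeled as trajectories of a Markov chain. Benvenuti and Hale (2026) privatize such trajectories online. They give each transition the weight $-\log P_{ij}$, use shortest-path distances to define both adjacency and error, and steer a feasible private trajectory toward the current sensitive state. Their tail bound on the error averages over a random sensitive trajectory, and its constants depend on the joint chain of sensitive and private states.

An individual user need not behave like a random sample. A driver on a fastest route never doubles back, so a private trajectory that falls behind has no chance to catch up. Privacy forces wrong turns, and their costs accumulate. It is therefore not clear that any online mechanism can stay near every trajectory of a large chain.

We determine the best possible error in this pursuit problem. Our mechanism falls behind deliberately, by a logarithmic number of steps, and uses that lag to inspect each turn before taking it. The main difficulty is that each sensitive state then informs many decisions. We introduce a cancellation procedure under which all of these decisions together cost essentially the privacy budget of one.

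Our contributions are the following:

- We construct an online, feasible, differentially private mechanism with logarithmic error on every trajectory, independently of the size of the chain (Mechanism 1, Theorems 1–3).
- We prove that its leading constant is optimal (Theorem 4, Corollary 1).
- We show that mechanisms that consult only the current sensitive state and their own past outputs have exponentially larger worst-case error (Theorem 5).

### 1.1 Related work

The closest works are Benvenuti and Hale (2026), whose model we use, and Chen et al. (2023), who gave an online mechanism for Hamming adjacency. Theorem 5 applies to both mechanisms. Benvenuti et al. (2026) study offline release with Hamming error. Distance-based adjacency is closely related to the metric privacy of Chatzikokolakis et al. (2013).

Rote (2003) and Vander Hook and Isler (2014) study equal-speed pursuit in the plane with inaccurate measurements. There an adversary chooses the measurement errors. Here the pursuer sees the target exactly, but its path must be private.

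We build on the exponential mechanism of McSherry and Talwar (2007). Charging a record only once over repeated selections is an idea of Gupta et al. (2010), who obtain approximate privacy. Ghazi et al. (2024) obtain pure privacy by subsampling, with errors that are tight up to constant factors. We need to preserve the leading constant, and we instead cancel incompatible observations.

This cancellation adapts the majority algorithm of Boyer and Moore (1991) to a partial order. Removing violating pairs also appears in monotonicity testing (Fischer et al., 2002). Stable streaming summaries and projections are used for privacy by Lebeda and Tětek (2023) and Jain et al. (2024). Our drift estimate is the queueing argument of Kingman (1964).

### 1.2 Notation

Logarithms are natural, and $a_+=\max\{a,0\}$. We write $x=x_0\cdots x_n$ for a sensitive trajectory, $y=y_0\cdots y_n$ for a private one, and $x_{\le t}$ for $x_0\cdots x_t$.

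## 2 Background and Problem Statements

### 2.1 Markov Chains

Let $M=(\mathcal S,P,s_0)$ be a finite ergodic Markov chain with at least two states. The chain, its initial state $s_0$, and the horizon $n$ are public. Each transition with $P_{ij}>0$ is an edge of weight $W_{ij}=-\log P_{ij}$. Let $G(i,j)$ be the least weight of a walk from $i$ to $j$, with $G(i,i)=0$, and let

$$d(i,j)=\max\{G(i,j),G(j,i)\}.$$

The function $d$, called $G_{sym}$ by Benvenuti and Hale, is symmetric and satisfies the triangle inequality. We use three parameters of the chain:

- $\sigma=\min_{i\ne j}d(i,j)$ is the separation between states.
- $\kappa>0$ is a lower bound on the mean edge weight of every simple cycle of length at least two.
- $W_0$ is the least weight of a nonempty closed walk through $s_0$, possibly a self-loop.

Such a $\kappa$ always exists. Indeed, a zero-weight cycle of length at least two would be a periodic closed class, contrary to ergodicity.

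**Definition 1 (Admissibility).** Fix $\omega>0$. A walk is *admissible* if all of its edges have weight at most $\omega$. An admissible trajectory is an admissible walk with $n$ steps from $s_0$.

Each state has at most $e^\omega$ admissible successors. When $\omega$ is the largest edge weight, every trajectory that $M$ can generate is admissible.

### 2.2 Differential Privacy

**Definition 2 (Adjacency and Privacy; Benvenuti and Hale, 2026).** Fix $\rho,\epsilon>0$. Sequences $x,x'\in\mathcal S^{n+1}$ are *adjacent* if $\sum_t d(x_t,x'_t)\le\rho$. A mechanism $\mathcal M$ is *$\epsilon$-differentially private* if

$$\mathbb P(\mathcal M(x)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(x')\in E)$$

for all adjacent $x,x'$ and all sets $E$ of outputs.

As in that work, privacy is required for all input sequences, including those that $M$ cannot generate. Adjacent sequences differ in at most

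$$b=\lfloor\rho/\sigma\rfloor$$

entries. If $b=0$, then privacy imposes no constraint, so we assume $b\ge1$.

A mechanism is *online* if, for every $t$, the law of $y_{\le t}$ depends only on $x_{\le t}$. It is *feasible* if its output always satisfies $y_0=s_0$ and $P_{y_{t-1}y_t}>0$ for all $t\ge1$. Its error at time $t$ is $G(y_t,x_t)$.

### 2.3 Problem Statements

**Problem 1.** Design an online, feasible, $\epsilon$-differentially private mechanism that stays near every admissible trajectory, with an error bound independent of $|\mathcal S|$.

**Problem 2.** Find the smallest worst-case error that any such mechanism can achieve.

**Problem 3.** Decide whether this error is achievable without storing sensitive information.

## 3 Mechanism Design

This section solves Problem 1. Proofs are in Appendices A and B.

### 3.1 Proposed Mechanism

A *point* is a pair $(t,i)$ consisting of a time and a state. Write $(t,i)\preceq(t',j)$ if an admissible walk of exactly $t'-t\ge0$ steps leads from $i$ to $j$. In this case we say that $(t',j)$ *succeeds* $(t,i)$. This relation is a partial order. We call the points $(t,x_t)$ *true points*.

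The mechanism chooses waypoints $v_0\preceq v_1\preceq\cdots$, spaced $m$ steps apart, and follows them with a fixed lag. A waypoint need not be a true point. It suffices that some true point in the near future succeeds it, because then passing through the waypoint loses no time.

Sensitive information is stored in a *stack*: a finitely supported nonnegative function $\nu$ on points whose support is totally ordered by $\preceq$.

**Definition 3 (Push).** Let $p$ have a later time than every point in the support of $\nu$. To form $\operatorname{Push}_p(\nu)$, begin with a carry $a=1$. Visit all earlier points $p'\not\preceq p$ in decreasing order of time, breaking ties by a fixed rule. At each one, make the replacement

$$(\nu(p'),a)\ \leftarrow\ \big((\nu(p')-a)_+,\ (a-\nu(p'))_+\big).$$

Finally, set $\nu(p)=a$.

Thus observations that cannot lie on a common admissible walk cancel each other. On an admissible input there is no cancellation.

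**Lemma 1 (Sensitivity).** The function $\operatorname{Push}_p(\nu)$ is a stack. For points $p,p'$ with the same time,

$$\|\operatorname{Push}_p(\nu)-\operatorname{Push}_{p'}(\nu')\|_1\le\|\nu-\nu'\|_1+2\cdot\mathbf 1[p\ne p'].$$

The mechanism has two tuning parameters, an integer $J\ge3$ and a number $\Lambda>0$. Define

$$\alpha=\frac{\epsilon}{2\rho J},\quad \beta=\Big(1-\frac2J\Big)\frac{\epsilon}{2b},\quad \gamma=\frac{\epsilon}{4bJ^3},\quad \lambda=\Big(1-\frac1J\Big)^2\beta,\quad r=\frac{2\omega+8\lambda J}{\alpha}.$$

Note that $\gamma\le\beta$. By Lemma 2 in Appendix A, a $d$-ball of radius $r$ has at most $V=(1+2r/\kappa)e^r$ states. Set

$$h=\Big\lceil\frac{\Lambda}{4\lambda(J-1)}\Big\rceil,\quad m=4h,\quad K=JmV,\quad q_0=\frac1\gamma\log\frac{K\beta}{\gamma}.$$

Waypoints are selected using the weight function

$$f(q)=\exp\big(-\gamma\min\{q,q_0\}-\beta(q-q_0)_+\big),\qquad q\ge0.$$

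Its small initial slope makes normalizing constants insensitive to the data. Its larger final slope makes bad waypoints rare.

For $j,k\ge1$, let $I_j=\{(j-1)h+1,\dots,jh\}$ and $t_k=(k+J)m$. Fix a simple cycle or self-loop of weight $W_0$ through $s_0$. Let $D$ be the least multiple of its length that is at least $(J+1)m$.

**Mechanism 1.** Initialize $\nu=0$, $v_0=(0,s_0)$, $Z_0=\{v_0\}$, and a route $\hat x$ with $\hat x_0=s_0$. Release $y_0=s_0$. At each time $t=1,\dots,n$, do the following.

1. **Store.** Set $\nu\leftarrow\operatorname{Push}_{(t,x_t)}(\nu)$.

2. **Localize, if $t=jh$.** Let $\mathcal P_j$ be the set of admissible walks $(u_s)_{s\in I_j}$ whose first point succeeds some point of $Z_{j-1}$. Draw $u\in\mathcal P_j$ with probability proportional to $\exp(-\alpha\sum_{s\in I_j}d(u_s,x_s))$, and set
$$Z_j=\{(s,i):s\in I_j,\ d(u_s,i)\le r\}.$$
If $\mathcal P_j$ is empty, set $Z_j=\emptyset$.

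3. **Choose a waypoint, if $t=t_k$.**
   - (a) Consider each $z\in\bigcup_jZ_j$ that has time in $(km,t_k]$ and succeeds $v_{k-1}$. By a fixed rule, choose a point $\pi_k(z)$ with time $km$ and $v_{k-1}\preceq\pi_k(z)\preceq z$. Let $\mathcal C_k$ be the set of chosen points. If it is empty, complete the route by a fixed feasible walk and omit Step 3 from now on.
   - (b) Delete from $\nu$ all points that succeed no member of $\mathcal C_k$.
   - (c) Let $q_k(v)$ be the total mass of the points that do not succeed $v$. Draw $v_k\in\mathcal C_k$ with probability proportional to $f(q_k(v_k))$. Extend $\hat x$ to time $km$ by a fixed admissible walk from $v_{k-1}$ to $v_k$.
   - (d) Delete from $\nu$ all points that do not succeed $v_k$. Multiply the remaining masses by $1-J^{-2}$.

4. **Release.** If $t\le D$, release the next state on the fixed cycle. Otherwise release $y_t=\hat x_{t-D}$.

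Each $Z_j$ has at most $hV$ points, so $|\mathcal C_k|\le K$. Step 2 can be sampled by dynamic programming, and the mechanism uses a number of operations polynomial in $|\mathcal S|$ and $n$.

**Theorem 1.** For all $J\ge3$ and $\Lambda>0$, Mechanism 1 is online, feasible, and $\epsilon$-differentially private.

### 3.2 Drift Analysis

The time needed to rejoin the sensitive trajectory from the current waypoint behaves like a queue with negative drift. Bounding the maximum of this queue gives our main accuracy result.

**Theorem 2 (Solution to Problem 1).** Fix $\eta>0$. There is a constant $C=C(\eta,\omega,\kappa,\epsilon,\rho)$ with the following property. For every $M$, $n$, and $\delta\in(0,1)$, one can choose $J$ and $\Lambda$ so that, for every admissible trajectory $x$, Mechanism 1 satisfies

$$\max_{t\le n}G(y_t,x_t)\le(2+\eta)\,\frac{\omega b}{\epsilon}\log\frac n\delta+C(1+W_0)$$

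with probability at least $1-\delta$.

The weight $W_0$ appears because the mechanism needs somewhere to wait. In a directed graph there may be no light cycle nearby. However, a state on no light cycle is far from all other states in the distance $d$, so it can be released exactly with high probability. A mechanism can therefore copy its input until it finds a place to wait.

**Theorem 3.** For every $M$, $n$, and $\delta\in(0,1)$, there is an online, feasible, $\epsilon$-differentially private mechanism such that, for every admissible trajectory $x$,

$$\max_{t\le n}G(y_t,x_t)\le C_1\Big(1+\frac\omega\kappa\Big)\frac\rho\epsilon\log\frac n\delta+C_2$$

with probability at least $1-\delta$. Here $C_1$ is absolute and $C_2=C_2(\omega,\kappa,\epsilon,\rho)$.

## 4 Optimality and the Need for Memory

This section solves Problems 2 and 3. Fix $\epsilon>0$, $\omega\ge\sigma\ge\log3$, and $\rho\ge\sigma$. Asymptotic statements are for $n\to\infty$, uniformly over mechanisms. The chain must grow with $n$, since the error never exceeds its diameter.

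**Definition 4 (Ladder Tree).** Fix an integer $L\ge1$ and let $T=L+1$. Start with a complete binary tree of height $\lceil n/T\rceil$, rooted at $s_0$, and call its vertices *forks*. Subdivide each edge with $L$ new vertices, which form a *lane*. Join corresponding vertices of sibling lanes by *rungs*. The chain $M_{L,n}$ crosses each tree edge in either direction with probability $e^{-\omega}$, and each rung with probability $e^{-\sigma}$. The remaining probability is placed on self-loops.

Every vertex has at most three neighbors, so this defines a Markov chain. It is ergodic and has separation $\sigma$. Also $W_0\le\log3$, and we may take $\kappa=\sigma$.

**Theorem 4.** For each large $n$ there is a ladder tree with the following property. For every online, feasible, $\epsilon$-differentially private mechanism, some admissible trajectory $x$ satisfies

$$\min_{n/2\le t\le n}G(y_t,x_t)\ge\frac{2\omega b}{\epsilon}\log n-O(\log\log n)$$

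with probability $1-o(1)$.

This error persists throughout the second half of the trajectory. It is a cost of operating online. Offline, the exponential mechanism over the at most $e^{\omega n}$ admissible trajectories gives $\sum_td(y_t,x_t)\le\frac{2\rho}{\epsilon}(\omega n+\log\frac1\delta)$ with probability at least $1-\delta$, so its average error is bounded.

Combining Theorems 2 and 4 gives the exact asymptotic error.

**Corollary 1 (Solution to Problem 2).** Fix $\delta\in(0,1)$ and $c\ge\log3$. Let $\mathcal E_n(M)$ be the infimum of the bounds on $\max_tG(y_t,x_t)$ that an online, feasible, $\epsilon$-differentially private mechanism can guarantee, with probability at least $1-\delta$, for each admissible $x$. Then

$$\lim_{n\to\infty}\ \sup_M\frac{\mathcal E_n(M)}{\log n}=\frac{2\omega}{\epsilon}\Big\lfloor\frac\rho\sigma\Big\rfloor,$$

where the supremum is over ergodic chains with $W_0\le c$ and $P_{ij}\le e^{-\sigma}$ for all $i\ne j$.

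A mechanism has *no hidden memory* if it draws each $y_t$ from a kernel that depends only on $t$, $y_{\le t-1}$, and $x_t$.

**Theorem 5 (Solution to Problem 3).** For each large $n$ there is a ladder tree with the following property. For every feasible, $\epsilon$-differentially private mechanism with no hidden memory, some admissible trajectory $x$ satisfies

$$\min_{n/2\le t\le n}G(y_t,x_t)\ge\omega\Big\lfloor\frac13\sqrt{\frac{n}{1+e^\epsilon}}\Big\rfloor$$

with probability $1-o(1)$.

**Remark 1.** The permute-and-flip mechanism of Benvenuti and Hale has linear error on a ladder tree. At each step there are at most four candidates, and at least one does not increase the depth. That candidate is examined first with probability at least $1/4$. Since the candidates' distances to $x_t$ differ by at most $2\omega$, it is then accepted with probability at least $e^{-\epsilon\omega/\rho}$. Hence $\mathbb E[G(y_n,x_n)]\ge\frac14\omega ne^{-\epsilon\omega/\rho}$ whenever $x$ always moves downward.

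## 5 Conclusion

Every admissible trajectory can be followed privately, online, and with feasible transitions, at a logarithmic error whose optimal leading constant we have identified. Hidden memory is necessary to achieve it.

Several questions remain. We have not determined the leading constant when $W_0$ is unbounded. The proof of Theorem 4 uses privacy at an infeasible input, so a guarantee restricted to feasible inputs may permit smaller error. Finally, we have neither optimized the additive constants nor evaluated the mechanism on data.

## A Supporting Lemmas

**Lemma 2.** We have $\sigma\ge\kappa$. If $d(i,j)\le R$, then some shortest path from $i$ to $j$ has at most $2R/\kappa$ edges. A $d$-ball of radius $R$ has at most $(1+2R/\kappa)e^R$ states.

*Proof.* For $i\ne j$, concatenate simple shortest paths from $i$ to $j$ and from $j$ to $i$. The resulting closed walk has $\ell\ge2$ edges and no self-loops. It decomposes into simple cycles of length at least two, so $\kappa\ell\le2d(i,j)$. This proves the first two claims.

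For each fixed length, the walks from $i$ have total probability one, so at most $e^R$ of them have weight at most $R$. Summing over lengths up to $2R/\kappa$ proves the last claim. ∎

**Lemma 3.** Let $q,q'$ be nonnegative vectors with the same index set, of size at most $K$. If $\min_vq(v)=0$ and $\|q-q'\|_\infty\le\Delta$, then

$$\sum_vf(q'(v))\le e^{2\gamma\Delta}\sum_vf(q(v)).$$

*Proof.* The function $f$ is decreasing. On $[0,q_0]$ its logarithm has slope $-\gamma$, and on $[q_0,\infty)$ it is Lipschitz with constant $\beta e^{-\gamma q_0}=\gamma/K$. Splitting the interval between $q'(v)$ and $q(v)$ at $q_0$ if necessary gives

$$f(q'(v))\le e^{\gamma\Delta}\big(f(q(v))+\gamma\Delta/K\big).$$

Sum over $v$, and use $\sum_vf(q(v))\ge f(0)=1$ and $1+\gamma\Delta\le e^{\gamma\Delta}$. ∎

We also use two standard facts. First, a nonnegative supermartingale starting at $1$ ever exceeds $a$ with probability at most $1/a$ (Ville's inequality). Second, suppose each of $N$ adapted events has conditional probability at least $p$ given the past. Then the number that occur stochastically dominates $\operatorname{Bin}(N,p)$.

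## B Omitted Proofs

### B.1 Proof of Lemma 1

If the final carry is zero, then the support has not grown. If it is positive, then every point $p'\not\preceq p$ has been emptied. In both cases the support remains totally ordered.

For real $u,u'$ we have

$$|u_+-u'_+|+|(-u)_+-(-u')_+|=|u-u'|.$$

Taking $u$ to be a mass minus the carry shows that each replacement in Definition 3 is nonexpansive in $\ell_1$, as a map of the mass and carry together. Both carries start at $1$, so $\operatorname{Push}_p$ is nonexpansive. This proves the case $p=p'$.

The mass removed and the final carry sum to $1$, so $\|\operatorname{Push}_p(\nu)-\nu\|_1=1$. The case $p\ne p'$ follows from the triangle inequality. ∎

### B.2 Proof of Theorem 1

If $t-D\in((k-1)m,km]$, then $t>t_k$. Thus $\hat x_{t-D}$ is determined before it is released. Since $y_D=s_0=\hat x_0$, the mechanism is online and feasible.

The output is a function of the *transcript*, which consists of the walks drawn in Step 2 and the waypoints drawn in Step 3. Fix a transcript and adjacent inputs $x,x'$. The transcript determines all of the sets $\mathcal P_j$, $Z_j$, and $\mathcal C_k$. Its probability is the product of the conditional probabilities of the draws, and we bound the logarithm of the ratio of these products.

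*Localization.* In the $j$th draw, the log-weight and the log-normalizer each change by at most $\alpha\sum_{s\in I_j}d(x_s,x'_s)$. The intervals $I_j$ are disjoint, so these draws contribute at most $2\alpha\rho=\epsilon/J$.

*The stacks.* Given the transcript, the stacks $\nu,\nu'$ for the two inputs evolve deterministically. Their $\ell_1$ distance starts at zero. By Lemma 1, pushes increase it by at most $2b$ in total. Step 3(b) restricts both stacks to the same set and cannot increase it.

Let $\Delta_k$ be the distance just after Step 3(b) at time $t_k$. Let $\Delta_k^-\le\Delta_k$ be the contribution of the points that do not succeed $v_k$. Step 3(d) reduces the distance by

$$\Delta_k-(1-J^{-2})(\Delta_k-\Delta_k^-)\ge\max\{\Delta_k^-,\ J^{-2}\Delta_k\}.$$

The total reduction is at most the total increase, so

$$\sum_k\Delta_k^-\le2b,\qquad\sum_k\Delta_k\le2bJ^2.\tag{1}$$

*Waypoints.* On every input,

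$$\min_{v\in\mathcal C_k}q_k(v)=0.\tag{2}$$

This is clear if the stack is empty after Step 3(b). Otherwise its least point succeeds some candidate, and then all of its points succeed that candidate.

Write $q_k,q'_k$ for the scores under $x,x'$. Then $\|q_k-q_k'\|_\infty\le\Delta_k$ and $|q_k(v_k)-q'_k(v_k)|\le\Delta_k^-$. Since $\log f$ is $\beta$-Lipschitz, (2) and Lemma 3 give

$$\log\left(\frac{f(q_k(v_k))}{f(q'_k(v_k))}\cdot\frac{\sum_vf(q'_k(v))}{\sum_vf(q_k(v))}\right)\le\beta\Delta_k^-+2\gamma\Delta_k.$$

By (1), the log-ratio for the whole transcript is at most

$$\frac\epsilon J+2b\beta+4bJ^2\gamma=\epsilon.\qquad∎$$

### B.3 Proof of Theorem 2

Since $\lambda\to\epsilon/(2b)$ as $J\to\infty$, we can choose $J$, depending only on $\eta$, such that

$$\frac{J+1}{(J-1)\lambda}\le(2+\eta)\frac b\epsilon.\tag{3}$$

As $\Lambda\to\infty$, the number $V$ is fixed, $h$ grows linearly, and $q_0=O(\log\Lambda)$. Hence there is a $\Lambda_0>0$ such that

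$$Ve^{-\Lambda}\le\tfrac12,\qquad q_0\le(1-1/J)h,\qquad Je^{-\lambda h}\le1\tag{4}$$

for all $\Lambda\ge\Lambda_0$. Because $b$ is an integer in $[1,\rho/\kappa]$, we may take $\Lambda_0$ to depend only on $\eta,\omega,\kappa,\epsilon,\rho$. Set $\Lambda=\max\{\Lambda_0,\log(n/\delta)\}$, and fix an admissible trajectory $x$.

*Step 1: Every $Z_j$ contains a true point.* This holds for $j=0$. If it holds for $j-1$, then $(x_s)_{s\in I_j}$ belongs to $\mathcal P_j$ and has sampling weight $1$. Each member of $\mathcal P_j$ is the final part of an admissible walk of at most $2h$ steps from a point of $Z_{j-1}$. Thus $|\mathcal P_j|\le hVe^{2\omega h}$.

If $Z_j$ contains no true point, then the selected walk has $d(u_s,x_s)>r$ for every $s\in I_j$. The conditional probability of this is at most

$$hVe^{2\omega h-\alpha rh}=hVe^{-8\lambda Jh}\le hVe^{-2\Lambda}.$$

There are at most $n/h$ draws. By (4), every $Z_j$ contains a true point except with probability at most $\delta/2$.

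*Step 2: The queue stays short.* Define

$$\xi_k=\frac{(q_k(v_k)-q_0)_+}{1-1/J},$$

with $\xi_k=0$ if no $k$th waypoint is drawn. By (2), the normalizer in Step 3(c) is at least $1$. For $u\ge0$, conditionally on all earlier draws,

$$\mathbb P(\xi_k>u)\le Ke^{-\gamma q_0}e^{-\beta(1-1/J)u}\le e^{-\lambda u/(1-1/J)}.$$

Integrating this tail shows that the conditional mean of $e^{\lambda\xi_k}$ is at most $J$. By (4), for each fixed $i$, the process $\exp(\lambda\sum_{l=i}^k(\xi_l-h))$ is a supermartingale in $k$. Ville's inequality gives

$$\mathbb P\Big(\exists k\ge i:\ \sum_{l=i}^k(\xi_l-h)>(J-1)m\Big)\le e^{-\lambda(J-1)m}\le e^{-\Lambda}.$$

Let $Q_0=0$ and $Q_k=(Q_{k-1}+\xi_k-h)_+$. Then $Q_k$ is the positive part of the largest such sum ending at $k$. A union bound over at most $n/4$ values of $i$ shows that, except with probability at most $\delta/4$,

$$Q_k\le(J-1)m\quad\text{for all }k.\tag{5}$$

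*Step 3: No waypoint loses time.* Assume the conclusions of Steps 1 and 2. We prove by induction that, whenever $t_k\le n$, the waypoint $v_k$ exists and

$$v_k\preceq(\tau_k,x_{\tau_k})\quad\text{for some integer }\tau_k\le(k+1)m+Q_k\le t_k.\tag{6}$$

The induction starts with $v_0=(0,x_0)$ and $\tau_0=0$.

For the inductive step, let $a=\lfloor km+Q_{k-1}\rfloor$. Then $\max\{\tau_{k-1},km\}\le a\le t_k-m$. The interval $(a,a+2h]$ contains a whole interval $I_j$, and $Z_j$ contains a true point $z$. This point has time in $(km,t_k]$ and succeeds $v_{k-1}$. Hence $\pi_k(z)\in\mathcal C_k$, and $v_k$ is drawn.

Consider the true points with times in $[a+2h,t_k]$. They succeed $\pi_k(z)$, and therefore all earlier waypoints. So none has been deleted before Step 3(c) at time $t_k$. Each was pushed with mass $1$, has suffered no cancellation, and has been discounted at most $J$ times. Each therefore has mass at least $(1-J^{-2})^J\ge1-1/J$.

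Suppose that $N$ of these points do not succeed $v_k$. Then $(1-1/J)N\le q_k(v_k)$, so $N\le h+\xi_k$ by (4). Put $\tau_k=a+2h+N$. Using $m=4h$ and (5),

$$\tau_k\le(k+1)m+(Q_{k-1}+\xi_k-h)\le(k+1)m+Q_k\le t_k.$$

At least one of the $N+1$ true points with times $a+2h,\dots,\tau_k$ succeeds $v_k$. Hence the last of them does, which proves (6).

*Step 4: The error.* If $t>D$, choose $k$ with $t-D\in((k-1)m,km]$. Since $t>t_k$, (6) gives

$$(t-D,y_t)\preceq v_k\preceq(\tau_k,x_{\tau_k})\preceq(t,x_t).$$

Thus an admissible walk of $D$ steps leads from $y_t$ to $x_t$, and $G(y_t,x_t)\le\omega D$. If $t\le D$, then

$$G(y_t,x_t)\le G(y_t,s_0)+G(s_0,x_t)\le W_0+\omega D.$$

The waiting cycle has length at most $1+W_0/\kappa$, so

$$D\le\frac{(J+1)\Lambda}{(J-1)\lambda}+4(J+1)+1+\frac{W_0}\kappa.$$

The theorem follows from (3) and $\Lambda\le\log(n/\delta)+\Lambda_0$. ∎

### B.4 Proof of Theorem 3

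Let $R=\frac{4\rho}\epsilon\big(\omega+\log\frac{2n}\delta\big)$. The mechanism has two phases.

*Copying.* At time $t\ge1$, draw $y_t$ from the admissible successors of $y_{t-1}$, with probability proportional to $\exp(-\frac\epsilon{4\rho}d(y_t,x_t))$. If there are no admissible successors, finish with a fixed feasible walk. End this phase at the first time $t_*\ge1$ at which $y_{t_*}$ lies on a simple cycle or self-loop of weight at most $2R$.

*Following.* Let $U$ be the set of admissible successors $i$ of $y_{t_*-1}$ with $d(i,y_{t_*})\le R$. Run Steps 1–3 of Mechanism 1 from the initial point $(t_*-1,y_{t_*-1})$, with times shifted accordingly. Require every walk from that point to take its first step into $U$. Use privacy parameter $\epsilon/2$ and $J=3$, and choose $\Lambda$ as in Appendix B.3 for failure probability $\delta/2$.

Meanwhile, the output goes around the cycle through $y_{t_*}$ for the least number of full turns that takes at least $4m$ steps. By then $\hat x_{t_*}\in U$ is known. The output takes a shortest path to $\hat x_{t_*}$, arrives at some time $t_*+D$, and thereafter releases $y_t=\hat x_{t-D}$. By Lemma 2,

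$$4m\le D\le4m+1+4R/\kappa.$$

*Privacy.* As in the localization argument of Appendix B.2, the first phase contributes at most $\epsilon/2$ to the log-ratio of transcript probabilities. Its transcript determines $t_*$ and $U$. The restriction to $U$ only removes edges leaving the initial point, so Appendix B.2 bounds the contribution of the second phase by $\epsilon/2$.

*Accuracy.* While $y_{t-1}=x_{t-1}$ in the first phase, the state $x_t$ is a candidate of weight $1$. The conditional probability that $d(y_t,x_t)>R$ is then at most $e^{\omega-\epsilon R/(4\rho)}=\delta/(2n)$. Suppose this never happens.

If $y_t\ne x_t$ and $d(y_t,x_t)\le R$, then $y_t$ lies on a closed walk of weight at most $2R$. It therefore lies on a simple cycle of weight at most $2R$, and the phase ends. By induction, $y_t=x_t$ for $t<t_*$, and $x_{t_*}\in U$. If the phase never ends, the error is zero.

The remaining input is thus admissible for the restricted graph, and Steps 1–3 of Appendix B.3 apply. Except with a further probability $\delta/2$, the argument of Step 4 bounds the error by $\omega D$ for $t>t_*+D$.

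For $t_*\le t\le t_*+D$, the state $y_t$ lies on the cycle or on the path to $\hat x_{t_*}$. In either case $G(y_t,y_{t_*})\le2R$. Passing through $y_{t_*}$ and $x_{t_*}$ gives

$$G(y_t,x_t)\le3R+\omega D.$$

Finally, $m\le O(b\Lambda/\epsilon)+4$ with an absolute constant, and $b\le\rho/\kappa$. Substituting the values of $R$ and $\Lambda$ proves the bound. ∎

### B.5 Proof of Theorem 4

We first work on $M_{L,n}$ for a general $L$. Let $x$ always move downward, choosing a uniformly random lane at each fork. It is admissible, and it visits the fork $F_j=x_{jT}$ at time $jT$.

Call an output step *wasted* if it does not increase the depth. The lag $\ell_t=t-\operatorname{depth}(y_t)$ is nondecreasing and is at least the number of wasted steps up to time $t$. Moreover, $G(y_t,x_t)\ge\omega\ell_t$.

Let $N=\lfloor n/(2T)\rfloor-1$. For $0\le j<N$, label the lanes below $F_j$ by $A$ and $B$. Let $E_j^A$ be the event that the output visits one of these lanes by time $jT+L$ and that its first such visit is in $A$. Define $E_j^B$ in the same way. Stage $j$ is a *miss* if the event corresponding to the lane taken by $x$ does not occur.

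Let $\mathcal G$ be the event that $G(y_t,x_t)<\omega L$ for some $t\in[n/2,n]$.

*On $\mathcal G$ there are fewer than $L$ misses.* Choose such a time $t$. Then $\ell_t<L$. The state $y_t$ lies in the subtree rooted at $F_N$. Otherwise every path from $y_t$ to $x_t$ would pass through $F_N$ and have weight at least $\omega(t-NT)\ge\omega T$. Consequently, the output has visited all of $F_0,\dots,F_N$ by time $t$.

For $j<N$, its first visit to a lane below $F_j$ has depth $jT+1$ and lag less than $L$. This visit therefore occurs by time $jT+L$. If stage $j$ is a miss, the visit is in the wrong lane. To reach $F_{j+1}$, the output must leave that lane by a rung or by an upward step to $F_j$. Either step is wasted, and different stages give different steps. Thus the number of misses is at most $\ell_t<L$.

*Each stage can be a miss.* Now take $L=2bu$ for an integer $u\ge1$. Condition on $\mathcal H_j=(x_{\le jT},y_{\le jT})$, which determines all earlier misses. Because the mechanism is online, the next lane of $x$ is still uniform.

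Consider three inputs with the given prefix. During the next $L$ steps, $x^A$ follows lane $A$ and $x^B$ follows lane $B$. The hybrid $x^*$ agrees with $x^A$ for the first $bu$ of these steps and with $x^B$ for the rest. Give all three inputs the same later entries, which do not affect the law of the output through time $jT+L$.

Moving $b$ entries across rungs costs $b\sigma\le\rho$. Hence $x^*$ is joined to each of $x^A$ and $x^B$ by $u$ adjacency steps. The given output prefix has the same probability under all three inputs, so the privacy inequalities also hold conditionally on it:

$$\mathbb P_{x^A}\big((E_j^A)^c\big)\ge e^{-\epsilon u}\,\mathbb P_{x^*}\big((E_j^A)^c\big),\qquad\mathbb P_{x^B}\big(E_j^A\big)\ge e^{-\epsilon u}\,\mathbb P_{x^*}\big(E_j^A\big).$$

Each event on a left-hand side implies a miss under the corresponding input. Averaging the two inequalities gives

$$\mathbb P(\text{stage }j\text{ is a miss}\mid\mathcal H_j)\ge\tfrac12e^{-\epsilon u}.$$

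*Conclusion.* Choose $u=\lfloor(\log n-3\log\log n)/\epsilon\rfloor$. The number of misses dominates a binomial variable with mean $\frac12Ne^{-\epsilon u}=\Omega(\log^2n)$, whereas $L=O(\log n)$. Chebyshev's inequality gives $\mathbb P(\mathcal G)=o(1)$. By averaging, the same bound holds for some fixed $x$. Finally,

$$\omega L=\frac{2\omega b}\epsilon\log n-O(\log\log n).\qquad∎$$

### B.6 Proof of Theorem 5

Use the notation of Appendix B.5 with $L=\lfloor\frac13\sqrt{n/(1+e^\epsilon)}\rfloor$. Call stage $j$ *bad* if $\ell_{jT}\ge L$, if it is a miss, or if a step at some time in $(jT,jT+L]$ is wasted. On $\mathcal G$, the first alternative never occurs and each of the others occurs for fewer than $L$ stages. Thus there are fewer than $2L$ bad stages on $\mathcal G$.

Condition on $\mathcal H_j$, and suppose that $\ell=\ell_{jT}<L$. The output is $\ell$ steps above a fork, and its downward path to that fork is unique. For the stage not to be bad, the output must follow this path, the fork must be $F_j$, and the output must enter the correct lane at time $t=jT+\ell+1$. In particular, $y_{\le t-1}$ must equal one specific sequence $\bar y$, whichever lane $x$ takes.

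Let $p_A$ be the probability that the kernel at time $t$ enters $A$, given $\bar y$ and that $x_t$ is the $(\ell+1)$th vertex of $A$. Define $p_B$ in the same way. The conditional probability that the stage is not bad is at most $(p_A+p_B)/2$.

If $\bar y$ has probability zero under both choices of lane, then the stage is bad almost surely. Otherwise, take an input under which $\bar y$ has positive probability, and change only $x_t$ across its rung. The two inputs are adjacent because $\sigma\le\rho$, and they give $\bar y$ the same probability. Privacy therefore implies

$$p_A\le e^\epsilon(1-p_B),\qquad p_B\le e^\epsilon(1-p_A).$$

Adding these inequalities gives $(p_A+p_B)/2\le e^\epsilon/(1+e^\epsilon)$.

Every stage is thus bad with conditional probability at least $1/(1+e^\epsilon)$. The number of bad stages dominates a binomial variable with mean $N/(1+e^\epsilon)=(\frac92+o(1))L$. Chebyshev's inequality gives $\mathbb P(\mathcal G)=o(1)$, and averaging yields a fixed admissible trajectory with the same bound. ∎
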